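\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\HC}{{\mathcal H_{\mathbb C}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Hamiltonian eigenvalue clusters beyond first order]{Structured conditioning of Hamiltonian eigenvalue clusters beyond first order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the largest spectral variations caused in a Hamiltonian matrix by arbitrary perturbations and by Hamiltonian perturbations of finite Frobenius norm at most $\eps$. For the whole spectrum of a $2n\times 2n$ matrix, the worst-case ratio is of order $n$. This order occurs even for simple purely imaginary eigenvalues, whose structured and unstructured condition numbers agree. For a cluster of $m$ eigenvalues enclosed by a Jordan curve that avoids the $K\eps$-pseudospectrum, with $K>1$ fixed, the worst-case ratio over matrices of all sizes is $m\exp(\Theta(\sqrt{\log m}))$. If the curve is convex, it is of order $m$. The results hold for both real and complex Hamiltonian perturbations.
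\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec:1}

A backward stable eigensolver applied to a Hamiltonian matrix $Q$ returns the spectrum of $Q+E$, with $E$ small. If the solver is strongly backward stable \cite{B87}, then $E$ is also Hamiltonian. How much accuracy can this extra information guarantee?

To first order, very little. Let $\lambda$ be a simple eigenvalue with unit right and left eigenvectors $x$ and $y$. Denote by $\kappa$, $\kappa_\HC$ and $\kappa_{\mc H}$ its Frobenius-norm condition numbers for arbitrary, complex Hamiltonian and real Hamiltonian perturbations. By the results of Karow, Kressner and Tisseur \cite{KKT06} and of Butt\`a and Noschese \cite{BN12},
\[
\kappa_\HC=\kappa\,\sqrt{\frac{1+|y^*Jx|^2}{2}}\;,\qquad \kappa\le\sqrt2\,\kappa_\HC\le 2\kappa_{\mc H}\;,
\]
where $J$ is the matrix \eqref{J}. For purely imaginary $\lambda$ one has $\kappa_\HC=\kappa$, and \cite{BN12} concludes that an unstructured analysis suffices for such eigenvalues.

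These statements describe the limit $\|E\|_F\to0$ with $Q$ fixed. So do the structured H\"older condition numbers of multiple eigenvalues \cite{KPM09} and the limit shapes of structured pseudospectra \cite{K11b}. The range in which the limit is accurate depends on $Q$, and it can be very small when ill-conditioned eigenvalues are close together. For finite perturbations, Rump \cite{R06} showed that several complex-linear structures leave the pseudospectrum unchanged. Complex Hamiltonian pseudospectra in the spectral norm are characterized in \cite{K11a,ABKMM11}; they agree with the unstructured ones on the imaginary axis, but in general not elsewhere. Numerical methods are given in \cite{KKK10,NR17}. We are not aware of a comparison of the resulting eigenvalue errors that is uniform in $Q$ and in the size of the perturbation.

Here we ask what replaces the factors $\sqrt2$ and $2$ for perturbations of finite norm at most $\eps$. The error is measured by the spectral variation, i.e., the largest distance of a perturbed eigenvalue from the unperturbed ones.

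For the whole spectrum of a $2n\times2n$ matrix, we show that the unstructured error is at most $12n$ times the complex Hamiltonian error, and at most $100n$ times the real Hamiltonian error. The ratio can exceed any number below $n-1$, even when all eigenvalues are simple and purely imaginary.

We then consider a cluster of $m$ eigenvalues enclosed by a Jordan curve that avoids the $K\eps$-pseudospectrum, where $K>1$. Now the ratio has a bound that depends only on $m$ and $K$. For convex curves the optimal bound is linear in $m$. For general curves it is not: for large $m$ it lies between
\[
m\,\rme^{c\sqrt{\log m}}\qquad\text{and}\qquad m\,\rme^{C\sqrt{\log m}}\;,
\]
with positive constants $c,C$ depending on $K$. The extra factor comes from the distortion of the Riemann map of the enclosed domain.

The proofs use several classical ideas. Reducing a perturbation problem to a scalar transfer function is standard in control theory \cite{HP05}. The conformal map of a slit plane onto the disc was applied to real gain uncertainty by Tannenbaum \cite{T80}. The use of Bloch functions and lacunary series to measure boundary distortion follows Makarov \cite{M85}; see also \cite{P92}.

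Section \ref{sec:2} treats the whole spectrum, and Section \ref{sec:3} treats clusters. The examples showing that the bounds are sharp are constructed in Section \ref{sec:4}. Section \ref{sec:5} contains concluding remarks.

\section{Finite perturbations of the whole spectrum}
\label{sec:2}

We first fix the notation. Let $\bb D$ be the open unit disc, and set
\begin{equation}
\label{J}
J=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}\;.
\end{equation}
The spaces of complex and real Hamiltonian matrices are
\[
\HC=\{J\Delta\colon \Delta=\Delta^*\in\bb C^{2n\times2n}\}\;,\qquad \mc H=\HC\cap\bb R^{2n\times 2n}\;.
\]
Note that $\|J\Delta\|_F=\|\Delta\|_F$. Given $Q\in\HC$ with spectrum $\Lambda(Q)$, $\eps>0$, and $\mc S\in\{\mc H,\HC\}$, define the compact sets
\[
\Lambda_\eps=\bigcup_{\|E\|_F\le\eps}\Lambda(Q+E)\;,\qquad \Lambda^{\mc S}_\eps=\bigcup_{E\in\mc S,\ \|E\|_F\le\eps}\Lambda(Q+E)\;.
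\]
We put $M(z)=(zI-Q)^{-1}J$. A point $z\notin\Lambda(Q)$ lies in $\Lambda_\eps$ if and only if $\|M(z)\|_2\ge1/\eps$; see \cite{TE05}. The Frobenius and spectral norms give the same set $\Lambda_\eps$, because the optimal perturbations have rank one.

Let $\Omega$ be an open set whose boundary does not meet $\Lambda_\eps$, and assume that $\sigma=\Lambda(Q)\cap\Omega$ is not empty. If $\|E\|_F\le\eps$, the eigenvalues of $Q+E$ in $\Omega$ are, by continuity, those that issue from $\sigma$. Their worst-case unstructured and structured errors are
\begin{equation}
\label{delta}
\delta=\max_{z\in\Lambda_\eps\cap\Omega}\dist(z,\sigma)\;,\qquad \delta_{\mc S}=\max_{z\in\Lambda^{\mc S}_\eps\cap\Omega}\dist(z,\sigma)\;.
\end{equation}
Clearly $\delta_{\mc H}\le\delta_\HC\le\delta$. If $\Omega$ is a small disc around a simple eigenvalue, then $\delta/\eps\to\kappa$ and $\delta_{\mc S}/\eps\to\kappa_{\mc S}$ as $\eps\to0$.

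Finally, let
\[
\Pi=\bb C\setminus\{w\in\bb R\colon |w|\ge1\}\;,
\]
and let $\phi\colon\Pi\to\bb D$ be the inverse of the conformal map $g\mapsto 2g/(1+g^2)$.

\begin{proposition}
\label{prop:slit}
If $J\Delta\in\mc S$, $\|\Delta\|_F\le\eps$ and $z\notin\Lambda_\eps^{\mc S}$, then all the eigenvalues of $M(z)\Delta$ lie in $\Pi$.
\end{proposition}

\begin{proof}
If $w\notin\Pi$ were an eigenvalue, then $z$ would be an eigenvalue of $Q+J\Delta/w$, and $J\Delta/w$ is an admissible perturbation.
\end{proof}

Thus $\phi(M(z)\Delta)$, defined by the holomorphic functional calculus, is holomorphic outside $\Lambda_\eps^{\mc S}$ and has its eigenvalues in $\bb D$.

\begin{theorem}
\label{teo:1}
Let $Q\in\HC$ have $m\le 2n$ distinct eigenvalues, and let $\Omega=\bb C$. Then, for every $\eps>0$,
\[
\delta\le 6m\,\delta_\HC\;,\qquad \delta\le 50m\,\delta_{\mc H}\;.
\]
\end{theorem}

\begin{proof}
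Fix $\rho>\delta_{\mc S}$, and let $U\supset\Lambda^{\mc S}_\eps$ be the union of the open discs of radius $\rho$ centered at the eigenvalues. Let $z_0\in\Lambda_\eps$ have distance $r>\rho$ from $\Lambda(Q)$. Suppose that $h$ is holomorphic outside $\Lambda^{\mc S}_\eps$, with $|h|\le1$ and $h(\infty)=0$. Since $\partial U$ has length at most $2\pi m\rho$, Cauchy's formula gives
\begin{equation}
\label{painleve}
|h(z_0)|\le\eta:=\frac{m\rho}{r-\rho}\;.
\end{equation}
We bound $\eta$ from below, using that $F=\eps M(z_0)$ satisfies $\|F\|_2\ge1$. We may assume $\eta<1$.

Let $v$ be a unit vector, real if $\mc S=\mc H$. By Proposition \ref{prop:slit} with $\Delta=\eps vv^*$, we can take $h=\phi(\eps v^*Mv)$ in \eqref{painleve}. Hence
\begin{equation}
\label{alpha}
|v^*Fv|\le\alpha:=\frac{2\eta}{1-\eta^2}\;.
\end{equation}
If $\mc S=\HC$, this bounds the numerical radius of $F$, so that $1\le\|F\|_2\le2\alpha$. Therefore $\eta\ge\sqrt5-2$ and $r\le6m\rho$.

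Now let $\mc S=\mc H$, and suppose that $\eta\le1/49$. Write $F=S+A$, with $S^T=S$ and $A^T=-A$. By \eqref{alpha}, both $\Re S$ and $\Im S$ have spectral norm at most $\alpha$, so $\|S\|_2\le2\alpha<0.082$. To estimate $A$, let $V=(u\ v)$ have real orthonormal columns, and apply Proposition \ref{prop:slit} to $\Delta=\eps VV^T/\sqrt2$. The $2\times2$ matrix $T(z)=\eps V^TM(z)V/\sqrt2$ has its spectrum in $\Pi$. Hence \eqref{painleve} applies to $\det\phi(T)$ and to $\frac12\tr\phi(T)$. The eigenvalues $g_1,g_2$ of $\phi(T(z_0))$ therefore satisfy $|g_1g_2|\le\eta$ and $|g_1+g_2|\le2\eta$, and
\[
|\det V^TFV|=\frac{8|g_1g_2|}{|(1-g_1g_2)^2+(g_1+g_2)^2|}\le\frac{8\eta}{(1-\eta)^2-4\eta^2}<0.171\;.
\]
Since $\det V^TFV=\det V^TSV+(u^TAv)^2$, we get $|u^TAv|<0.43$. The norm of a real skew-symmetric matrix is attained on an orthonormal pair, so $\|A\|_2\le0.86$. Thus $\|F\|_2<1$, a contradiction. Hence $\eta>1/49$ and $r\le50m\rho$.

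In both cases the claim follows by letting $\rho\downarrow\delta_{\mc S}$.
\end{proof}

\section{Finite perturbations of an isolated cluster}
\label{sec:3}

Theorem \ref{teo:1} gives no information on a given cluster if other eigenvalues are much more sensitive, and its constants grow with the size of the whole spectrum. To localize it, we say that a bounded Jordan domain $\Omega$ is \emph{$K$-isolating} if it contains an eigenvalue of $Q$ and $\partial\Omega\cap\Lambda_{K\eps}=\emptyset$. The latter condition means that
\begin{equation}
\label{iso}
\|M(z)\|_2<\frac1{K\eps}\qquad\text{for } z\in\partial\Omega\;.
\end{equation}

\begin{theorem}
\label{teo:2}
For every $K>1$ there is a constant $C_K$ with the following property. Let $Q\in\HC$ be of any order, let $\eps>0$, and let $\Omega$ be a $K$-isolating domain containing $m$ distinct eigenvalues of $Q$. Then
\[
\delta\le C_K\,m\,\rme^{C_K\sqrt{\log m}}\,\delta_{\mc H}\;.
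\]
If $\Omega$ is convex, then $\delta\le C_K\,m\,\delta_{\mc H}$.
\end{theorem}

\begin{remark}
Since $\delta_{\mc H}\le\delta_\HC$, the same bounds hold for complex Hamiltonian perturbations. Nothing is assumed on the Jordan structure of $Q$, on its norm, or on the gaps inside the cluster.
\end{remark}

We shall use the following classical facts \cite{D83,P92}. If $\psi$ is univalent in $\bb D$, with $\psi(0)=0$ and $\psi'(0)=1$, then Koebe's estimates give
\begin{equation}
\label{koebe}
\left|\frac{\psi''}{\psi'}\right|\le\frac6{1-|\zeta|^2}\;,\qquad \left|\frac{\zeta\psi'}{\psi}\right|\le\frac{1+|\zeta|}{1-|\zeta|}\;,\qquad |\psi|\ge\frac{|\zeta|}{(1+|\zeta|)^2}\;.
\end{equation}
If moreover $\psi(\bb D)$ is convex, then $\Re(\zeta\psi'/\psi)>1/2$ (Marx--Strohh\"acker). From now on, $C$ and $c$ without subscripts denote positive absolute constants, which may change from line to line.

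The substitute for \eqref{painleve} is a maximum principle that tolerates $m$ small holes.

\begin{lemma}
\label{lem:max}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $\Omega$ be a bounded Jordan domain, $\sigma$ a set of $m$ points, and $U=\{z\colon\dist(z,\sigma)<\rho\}$. Let $h$ be holomorphic near $\overline\Omega\setminus U$, with $|h|\le1$ on this set. If $z_0\in\Omega$ and
\begin{equation}
\label{far}
r:=\dist(z_0,\sigma)\ge C_\eta\,m\,\rme^{C_\eta\sqrt{\log m}}\rho\;,
\end{equation}
then
\[
|h(z_0)|\le\sup_{\partial\Omega\setminus U}|h|+\eta\;,
\]
where the supremum over the empty set is $0$. If $\Omega$ is convex, the exponential factor can be omitted from \eqref{far}.
\end{lemma}

\begin{proof}
We may assume $r\ge6\rho$. Let $\psi\colon\bb D\to\Omega$ be conformal, with $\psi(0)=z_0$; it extends continuously to $\overline{\bb D}$. Let $\vartheta$ be equal to $0$ on $[0,2]$, equal to $1$ on $[3,\infty)$, and linear in between. Put
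\[
\chi_1=\vartheta\big(\dist(\psi,\sigma)/\rho\big)\;,\qquad Y=\{\zeta\in\bb D\colon\dist(\psi(\zeta),\sigma)\le3\rho\}\;.
\]
Then $\chi_1(0)=1$, and $|\nabla\chi_1|\le\rho^{-1}|\psi'|\,\mathbf 1_Y$ almost everywhere. Moreover, $|\psi-z_0|\ge r/2$ on $Y$, and
\begin{equation}
\label{area}
\int_Y|\psi'|^2\,dA\le9\pi m\rho^2\;.
\end{equation}
Let $\chi_2\colon\overline{\bb D}\to[0,1]$ be Lipschitz, with $\chi_2(0)=1$. We apply the Cauchy--Pompeiu formula to $(h\circ\psi)\chi_1\chi_2$, extended by zero where $\chi_1=0$, on discs increasing to $\bb D$. This gives
\begin{equation}
\label{pompeiu}
|h(z_0)|\le\sup_{\partial\Omega\setminus U}|h|+\int_{\bb D}\frac{|\nabla\chi_2|}{|\zeta|}\,dA+\frac1\rho\int_Y\frac{\chi_2|\psi'|}{|\zeta|}\,dA\;.
\end{equation}
Define the holomorphic function
\[
b(\zeta)=\log\frac{\zeta\psi'(\zeta)}{\psi(\zeta)-z_0}\;,\qquad b(0)=0\;.
\]
On $Y$ we have
\begin{equation}
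\label{good}
\frac1{|\zeta|}=\frac{\rme^{-\Re b}\,|\psi'|}{|\psi-z_0|}\le\frac{2\,\rme^{-\Re b}}{r}\,|\psi'|\;.
\end{equation}
If $\Omega$ is convex, then $\rme^{-\Re b}\le2$. With $\chi_2\equiv1$, the error in \eqref{pompeiu} is then at most $Cm\rho/r$, by \eqref{area} and \eqref{good}. This settles the convex case.

In general, we use $\chi_2$ to remove the set where $b$ is large. Since $b'=\psi''/\psi'+(1-\rme^b)/\zeta$, the estimates \eqref{koebe} and the maximum principle near $0$ give
\begin{equation}
\label{bloch}
|b'(\zeta)|\le\frac C{1-|\zeta|}\;.
\end{equation}
Fix $s\in[1/2,1)$, and set $b^*(\theta)=\max_{0\le t\le s}|b(t\rme^{\rmi\theta})|$. By the Hardy--Littlewood maximal theorem, the Littlewood--Paley identity and \eqref{bloch},
\[
\begin{split}
\int_0^{2\pi}b^*(\theta)^2\,d\theta&\le C\int_0^{2\pi}|b(s\rme^{\rmi\theta})|^2\,d\theta\\
&\le C\int_{|\zeta|<s}|b'|^2\log\frac s{|\zeta|}\,dA\le C\log\frac1{1-s}\;.
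\end{split}
\]
So, for $a>0$, the open set $O=\{\rme^{\rmi\theta}\colon b^*(\theta)>a/2\}$ has length
\[
|O|\le \frac C{a^2}\log\frac1{1-s}\;.
\]
We shall take $a$ larger than an absolute constant, and such that $|O|\le1/6$. Then $O$ is a disjoint union of open arcs $I_k$, with midpoints $w_k$.

Consider the compact set $B=\{\zeta\colon|\zeta|\le s,\ |b(\zeta)|\ge a\}$. If $\zeta\in B$, then \eqref{bloch} shows that $O$ contains the arc with center $\zeta/|\zeta|$ and length $2(1-|\zeta|)$. Hence $|\zeta-w_k|\le|I_k|/2$ for some $k$. Finitely many of the discs $|\zeta-w_k|<|I_k|$ therefore cover $B$. With the product taken over these, let
\[
\chi_2(\zeta)=\prod_k\vartheta\big(|\zeta-w_k|/|I_k|\big)\;.
\]
This function vanishes on $B$, equals $1$ for $|\zeta|\le1/2$, and satisfies $\int|\nabla\chi_2|\,dA\le5\pi|O|$.

We split the last integral in \eqref{pompeiu} along $|\zeta|=s$. For $|\zeta|\le s$ we use \eqref{area} and \eqref{good}, noting that $\rme^{-\Re b}\le\rme^a$ wherever $\chi_2\neq0$. For $|\zeta|>s$ we use \eqref{area} and the Cauchy--Schwarz inequality. The total error in \eqref{pompeiu} is then at most
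\[
C\left(\frac1{a^2}\log\frac1{1-s}+\rme^a\,\frac{m\rho}r+\sqrt{m(1-s)}\right)\;.
\]
Take $1-s=c\eta^2/m$, so that the third term contributes at most $\eta/3$. Then take $a$ to be a large multiple of $1+\sqrt{\log m}$, depending on $\eta$, so that the first term contributes at most $\eta/3$. The second term does the same under \eqref{far}, if $C_\eta$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:2}]
Let $\rho>\delta_{\mc H}$ and $U=\{z\colon\dist(z,\sigma)<\rho\}$. Then $\overline\Omega\setminus U$ does not meet $\Lambda^{\mc H}_\eps$. Suppose that some $z_0\in\Lambda_\eps\cap\Omega$ satisfies \eqref{far}, or its convex version. It is enough to reach a contradiction when $\eta$ is sufficiently small in terms of $K$.

We shall use that, for an absolute constant $C_0\ge1$,
\begin{equation}
\label{power}
\max_{1\le j\le4}|a_j|\le C_0\max_{1\le l\le4}\big|a_1^l+\dots+a_4^l\big|^{1/l}\;,\qquad a_1,\dots,a_4\in\bb C\;.
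\end{equation}
Indeed, both sides are continuous and homogeneous of degree one, and by Newton's identities the right-hand side vanishes only at the origin.

\smallskip
\noindent\emph{Step 1: a family of real Hamiltonian perturbations.}
Choose unit vectors $x,y$ with $M(z_0)y=\|M(z_0)\|_2\,x$. There is a complex symmetric matrix $\Delta_0$ of rank at most $2$ with $\|\Delta_0\|_2=\eps$ and $\Delta_0x=\eps y$. This is well known (see, e.g., \cite{AA14}), and we recall the construction. Up to a unimodular factor in $y$ and $\Delta_0$, we may assume that $x^Ty$ is real. Then the vectors $e_\pm=\bar x\pm y$ are orthogonal, and we take
\[
\Delta_0=\eps\left(\frac{e_+e_+^T}{\|e_+\|_2^2}-\frac{e_-e_-^T}{\|e_-\|_2^2}\right)\;,
\]
omitting a term if its vector is zero. Consequently,
\begin{equation}
\label{big}
M(z_0)\Delta_0\ \text{ has an eigenvalue of modulus at least }1\;.
\end{equation}
The matrices $\Delta_\theta=\frac12\Re(\rme^{-\rmi\theta}\Delta_0)$ are real and symmetric. They have rank at most $4$, and satisfy $\|\Delta_\theta\|_F\le\eps$ and $\|\Delta_\theta\|_2\le\eps/2$. Put $T_\theta(z)=M(z)\Delta_\theta$. Since $4T_\theta=\rme^{-\rmi\theta}M\Delta_0+\rme^{\rmi\theta}M\overline{\Delta_0}$, we have
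\begin{equation}
\label{fourier}
\tr\big((M\Delta_0)^k\big)=\frac1{2\pi}\int_0^{2\pi}\rme^{\rmi k\theta}\tr\big((4T_\theta)^k\big)\,d\theta\;,\qquad k\ge1\;.
\end{equation}

\smallskip
\noindent\emph{Step 2: the spectrum of $T_\theta(z_0)$ stays away from $\partial\Pi$.}
By Proposition \ref{prop:slit}, $G_\theta=\phi(T_\theta)$ is holomorphic outside $\Lambda_\eps^{\mc H}$. Its eigenvalues lie in $\bb D$, and at most four of them are nonzero. On $\partial\Omega$ they have modulus at most $1/2$, by \eqref{iso} and the Schwarz lemma. Lemma \ref{lem:max}, applied to $\frac14\tr(G_\theta^k)$, gives
\[
|\tr(G_\theta(z_0)^k)|\le4(2^{-k}+\eta)\;,\qquad k\ge1\;.
\]
By \eqref{power}, every eigenvalue $g$ of $G_\theta(z_0)$ satisfies $|g|^k\le4C_0(2^{-k}+\eta^{1/4})$. Fix $k_0$ with $2^{k_0}\ge16C_0$, and require $\eta^{1/4}\le1/(16C_0)$. Then $|g|\le\gamma:=2^{-1/k_0}$, where $\gamma\in[1/2,1)$ is an absolute constant.

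\smallskip
\noindent\emph{Step 3: conclusion.}
Fix an integer $q$ with $K^q>4C_0$, and let $k\in\{q,2q,3q,4q\}$. Choose a polynomial $P_k$ with $P_k(0)=0$ and
\[
\left|P_k(g)-\Big(\frac{8g}{1+g^2}\Big)^k\right|\le\frac{K^{-k}}8\qquad\text{for }|g|\le\gamma\;.
\]
The function
\[
h_k(z)=\frac1{2\pi}\int_0^{2\pi}\rme^{\rmi k\theta}\tr P_k(G_\theta(z))\,d\theta
\]
is holomorphic outside $\Lambda_\eps^{\mc H}$. It is bounded there by $B_k=4\max_{\overline{\bb D}}|P_k|$, which depends only on $K$. By \eqref{fourier} and Step 2, it differs from $\tr((M\Delta_0)^k)$ by at most $K^{-k}/2$, both at $z_0$ and on $\partial\Omega$. On $\partial\Omega$, this trace has modulus at most $2K^{-k}$, by \eqref{iso}. Lemma \ref{lem:max} now yields
\[
\big|\tr\big((M(z_0)\Delta_0)^k\big)\big|\le3K^{-k}+B_k\eta\le4K^{-k}\;,
\]
provided that $\eta\le K^{-k}/B_k$ for the four values of $k$. Apply \eqref{power} to the $q$-th powers of the eigenvalues of $M(z_0)\Delta_0$. These have modulus at most $4C_0K^{-q}<1$, which contradicts \eqref{big}.
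\end{proof}

\section{Extremal examples}
\label{sec:4}

All the examples are real Hamiltonian matrices, and they compare $\delta$ with the larger of the two structured errors, $\delta_\HC$. They therefore apply to both classes of perturbations.

The first step is a symplectic scaling that reduces the problem to a single scalar parameter. Given $Q_0\in\mc H$, a real vector $v\ne0$ and a compact set $Z\subset\bb C$, put
\[
\Sigma(Z)=\bigcup_{t\in Z}\Lambda(Q_0+tJvv^T)\;,\qquad f(z)=v^T(zI-Q_0)^{-1}Jv\;.
\]
A point $z\notin\Lambda(Q_0)$ belongs to $\Sigma(Z)$ if and only if $tf(z)=1$ for some $t\in Z$.

\begin{proposition}
\label{prop:scale}
There are matrices $Q_L\in\mc H$, similar to $Q_0$, and numbers $\eps_L>0$ such that, in the Hausdorff metric as $L\to\infty$,
\[
\Lambda_{R\eps_L}(Q_L)\to\Sigma(R\overline{\bb D})\quad\text{for each }R>0\;,\qquad \Lambda^{\HC}_{\eps_L}(Q_L)\to\Sigma([-1,1])\;.
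\]
\end{proposition}

\begin{proof}
Let $D$ multiply $v$ by $L$ and $Jv$ by $1/L$, and act as the identity on the orthogonal complement of these two vectors. Then $D$ is real and symmetric, and $DJD=J$. Hence $Q_L=DQ_0D^{-1}\in\mc H$. Put $\eps_L=\|v\|_2^2/L^2$. Uniformly for bounded $\Delta$,
\[
D^{-1}(Q_L+\eps_LJ\Delta)D=Q_0+\eps_LJD\Delta D=Q_0+tJvv^T+O(1/L)\;,
\]
where $t=v^T\Delta v/\|v\|_2^2$. The number $t$ ranges over $R\overline{\bb D}$ when $\|\Delta\|_F\le R$, and over $[-1,1]$ when $\Delta$ is Hermitian with $\|\Delta\|_F\le1$. The claim follows from the uniform continuity of the spectrum on bounded sets of matrices.
\end{proof}

In particular, suppose that a Jordan domain $\Omega$ contains an eigenvalue of $Q_0$, and that $\partial\Omega$ avoids $\Sigma(K\overline{\bb D})$. Then $\Omega$ is $K$-isolating for $(Q_L,\eps_L)$ when $L$ is large. Moreover, $\delta$ and $\delta_\HC$ converge to the maxima in \eqref{delta} taken over $\Sigma(\overline{\bb D})\cap\Omega$ and $\Sigma([-1,1])\cap\Omega$, respectively.

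\subsection*{Purely imaginary eigenvalues}
The linear growth in Theorem \ref{teo:1} and in the convex case of Theorem \ref{teo:2} cannot be improved.

\begin{theorem}
\label{teo:3}
Let $n\ge2$, $\gamma<n-1$ and $K>1$. There are $\eps>0$ and a matrix $Q\in\mc H$ of order $2n$, with simple purely imaginary eigenvalues, such that $\delta>\gamma\,\delta_\HC$. This holds both for $\Omega=\bb C$ and for a $K$-isolating disc containing $n$ eigenvalues.
\end{theorem}

\begin{proof}
Let $n'$ be the largest odd integer not exceeding $n$, and let $\omega$ be large. Let $W$ be the diagonal matrix with entries $\omega+2k/n'$, $|k|\le(n'-1)/2$, together with $\omega+1$ if $n$ is even. Order the entries so that the first one is $\omega$. Take $Q_0=J\diag(W,W)$, and let $v$ be $\sqrt2$ times the first coordinate vector.

The eigenvalues of $Q_0$ are $\pm\rmi W_{jj}$. The perturbation $tJvv^T$ moves only the pair $\pm\rmi\omega$, which becomes
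\[
\pm\rmi\sqrt{\omega(\omega+2t)}=\pm\rmi(\omega+t)+O(1/\omega)\;,\qquad|t|\le K\;.
\]
For $t\in[-1,1]$ these points are within $1/n'+O(1/\omega)$ of $\Lambda(Q_0)$. For $t=\rmi$ they are at distance $1+O(1/\omega)$ from the imaginary axis. The circle $|z-\rmi\omega|=K+1$ encloses $n$ eigenvalues and avoids $\Sigma(K\overline{\bb D})$. Since $n'\ge n-1$, it remains to apply Proposition \ref{prop:scale} with $\omega$, and then $L$, sufficiently large.
\end{proof}

In this example $\kappa_\HC=\kappa$ for every eigenvalue. A Hamiltonian perturbation makes the sensitive eigenvalue slide along the imaginary axis among the others, so the spectrum as a set changes little. An unstructured perturbation moves it away from all of them.

\subsection*{A superlinear gain}
We now show that the exponential factor in Theorem \ref{teo:2} is needed.

\begin{theorem}
\label{teo:4}
For every $K>1$ there is $c_K>0$ such that the following holds for all sufficiently large $m$. There are a real Hamiltonian matrix $Q$ with simple eigenvalues, a number $\eps>0$, and a $K$-isolating domain containing at most $m$ eigenvalues, such that
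\[
\delta>m\,\rme^{c_K\sqrt{\log m}}\,\delta_\HC\;.
\]
\end{theorem}

The order of $Q$ is not controlled: the eigenvalues outside $\Omega$ are used to shape the resolvent inside $\Omega$. This is the content of the first of two lemmas.

\begin{lemma}
\label{lem:runge}
Let $\Omega$ be a bounded Jordan domain whose closure lies in the open first quadrant. Let $F$ be meromorphic near $\overline\Omega$, with at least one pole and with all its poles in $\Omega$. For every $\tau>0$ there are a real Hamiltonian matrix $Q_0$ and a real vector $v\neq0$ such that:
\begin{enumerate}
\item the eigenvalues of $Q_0$ in $\overline\Omega$ are the poles of $F$, with algebraic multiplicities equal to their orders;
\item $f-F$ is holomorphic and $|f-F|<\tau$ on $\overline\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function $g$, write $g^\#(z)=g(z)+g(-z)+\overline{g(\bar z)}+\overline{g(-\bar z)}$. Let $F_0$ be the sum of the principal parts of $F$. Consider $\overline\Omega$ and its three images under $z\mapsto-z,\ \bar z,\ -\bar z$. By Runge's theorem, there is a rational function $g_1$, vanishing at infinity and without poles on these four sets, that is within $\tau/5$ of $F-F_0^\#$ on $\overline\Omega$ and within $\tau/5$ of $0$ on the other three. With $g=F_0+g_1$, we get $|g^\#-F|<\tau$ on $\overline\Omega$.

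The function $f_0(z)=g(z)+\overline{g(\bar z)}$ is real rational and vanishes at infinity. Hence $f_0(z)=v_1^T(zI-A)^{-1}v_2$, where $v_1,v_2$ are real and $A$ is the companion matrix of the reduced denominator of $f_0$. Take $Q_0=\diag(A,-A^T)$ and $v=(v_1^T,v_2^T)^T$. Then $f(z)=f_0(z)+f_0(-z)=g^\#(z)$. The poles of $f_0$ in $\overline\Omega$ are those of $F$, and $f_0$ has no poles in $-\overline\Omega$. This gives both assertions.
\end{proof}

The second lemma provides a conformal map that contracts strongly near most of the unit circle. For an integer $\ell\ge1$, let
\[
X(\theta)=\sum_{j=0}^{\ell-1}\cos(2^j\theta)\;.
\]
We need two known results. By the central limit theorem for lacunary series \cite{SZ47}, if $\theta$ is uniform on $[0,2\pi]$, then $\sqrt{2/\ell}\,X$ converges in law to a standard normal variable. By Becker's criterion \cite{B72}, a holomorphic function $\psi$ with $\psi'\ne0$ and $(1-|\zeta|^2)|\zeta\psi''/\psi'|\le1$ in $\bb D$ is univalent.

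\begin{lemma}
\label{lem:psi}
For every $T\ge1$ there is $c_T>0$ such that, for all large $\ell$, there is a function $\psi$, univalent near $\overline{\bb D}$ and with $\psi'(0)=1$, that satisfies
\[
|\psi'(\zeta)|\le\rme^{-c_T\sqrt\ell}
\]
whenever $|\zeta|\le1$ and $|\zeta-\rme^{\rmi\theta}|\le2^{-\ell}$ for some $\theta$ with $|X(\theta)|\le T\sqrt\ell$.
\end{lemma}

\begin{proof}
Let $u=\max\{|X|-T\sqrt\ell,\,0\}$, with Fourier coefficients $\hat u(\nu)$. By the central limit theorem, $\hat u(0)\ge c'_T\sqrt\ell$ for large $\ell$, with $c'_T>0$.

For $k\ge 1$, put $u_k(\theta)=u(\theta+2\pi2^{-k})-u(\theta)$. This translation leaves unchanged the terms of $X$ with $j\ge k$, and $u$ is a $1$-Lipschitz function of $X$. Hence
\[
\|u_k\|_\infty\le2\pi\min\{1,2^{\ell-k}\}\;.
\]
Fix a smooth function $\varphi$, compactly supported in $(1/8,1/2)$, with $\sum_{k\in\bb Z}\varphi(x/2^k)=1$ for $x>0$. Define the polynomials
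\[
\beta_k(\zeta)=2\sum_{\nu\ge1}\varphi(\nu/2^k)\,\hat u(\nu)\,\zeta^\nu\;.
\]
On the unit circle, $\beta_k$ is obtained from $u_k$ by the Fourier multiplier $\mu(\nu/2^k)$, where $\mu(x)=2\varphi(x)/(\rme^{2\pi\rmi x}-1)$. Since $\mu$ is smooth and compactly supported, it is the Fourier transform of an integrable function. These multipliers are therefore bounded on $L^\infty$, uniformly in $k$, and
\[
\|\beta_k\|_\infty\le C\min\{1,2^{\ell-k}\}\;.
\]
The series $\sum_{k\ge1}\beta_k$ thus converges uniformly, and its real part on the circle is $u-\hat u(0)$. The polynomial $\beta=\sum_{k=1}^{\ell}\beta_k$ satisfies $\beta(0)=0$ and
\begin{equation}
\label{beta}
|\Re\beta(\rme^{\rmi\theta})-u(\theta)+\hat u(0)|\le C\;.
\end{equation}
The exponents occurring in $\beta_k$ lie between $2^k/8$ and $2^k/2$. By Bernstein's inequality and the Schwarz lemma, $|\zeta\beta_k'(\zeta)|\le C2^k|\zeta|^{2^k/8}$ in $\overline{\bb D}$. Summing over $k$, we obtain
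\[
(1-|\zeta|^2)\,|\zeta\beta'(\zeta)|\le C\;,\qquad|\beta'(\zeta)|\le C2^\ell\qquad\text{in }\overline{\bb D}\;.
\]

Define $\psi$ by $\psi'=\rme^{c\beta}$, with $c$ so small that $(1-|\zeta|^2)|\zeta\psi''/\psi'|\le1/2$ in $\overline{\bb D}$. Becker's criterion then applies to $\psi(R\zeta)$ for some $R>1$, so $\psi$ is univalent near $\overline{\bb D}$. For $\zeta$ and $\theta$ as in the statement we have $u(\theta)=0$. By \eqref{beta} and the bound on $\beta'$, it follows that $\Re\beta(\zeta)\le-c_T'\sqrt\ell+C$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:4}]
Set
\[
N=\lfloor m/2\rfloor\;,\qquad\ell=\lfloor\log_8N\rfloor\;,\qquad\tau=\frac1{8K}\;,\qquad\Gamma=100K\;,
\]
and fix $T\ge1$ with $3T^{-1/10}\le\tau$. Throughout, $m$ is large in terms of $K$.

\smallskip
\noindent\emph{Step 1: an almost real function that is small where $X$ is large.}
Let $W$ be the polynomial with $\Re W(\rme^{\rmi\theta})=X(\theta)^2/\ell$ and $W(0)=1/2$. Its degree is at most $2^\ell$, and the moduli of its coefficients sum to at most $\ell$. Since $\Re W\ge0$ in $\overline{\bb D}$, the function
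\[
p=3(1+W)^{-1/20}
\]
is holomorphic near $\overline{\bb D}$. It satisfies $p(0)>5/2$ and, in $\overline{\bb D}$,
\[
|p|\le3\;,\qquad|\Im p|\le3\sin\frac\pi{40}<\frac14\;,\qquad|p'|\le\ell2^\ell\;.
\]
Moreover, $|p(\rme^{\rmi\theta})|\le\tau$ whenever $|X(\theta)|>T\sqrt\ell$.

On the unit circle, define $a=p\,\max\{1-\tau/|p|,0\}$. Then $|a|\le3$ and $|a-p|\le\tau$. As $a$ is a $1$-Lipschitz function of $p$, it has Lipschitz constant at most $\ell2^\ell$. Finally,
\begin{equation}
\label{supp}
a(\rme^{\rmi\theta})\ne0\quad\Longrightarrow\quad|X(\theta)|\le T\sqrt\ell\;.
\end{equation}

\smallskip
\noindent\emph{Step 2: cancelling $p$ on the circle by a layer of poles.}
Put $s=\Gamma^{-1/N}$, so that $1/N\le1-s\le(\log\Gamma)/N$. For $j=1,\dots,N$ let $\zeta_j=s\,\rme^{2\pi\rmi j/N}$ and $a_j=a(\zeta_j/s)$. With $w=(\zeta/s)^N$, define
\[
k_j(\zeta)=\frac{w\,\zeta\,\zeta_j}{N^2(\zeta-\zeta_j)^2}\;,\qquad\Phi=\rmi\Big(p-\sum_ja_jk_j\Big)\;.
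\]
Differentiating the identity $\sum_j\zeta/(\zeta-\zeta_j)=Nw/(w-1)$ gives the first of the relations
\begin{equation}
\label{kj}
\sum_jk_j=\frac{w^2}{(w-1)^2}\;,\qquad|k_j(\zeta)|\le\frac\Gamma{N^2|\zeta-\zeta_j|^2}\quad\text{in }\overline{\bb D}\;,
\end{equation}
and the second follows from $|w|\le\Gamma$. The poles of $\Phi$ are the points $\zeta_j$ with $a_j\ne0$, and they are double. We claim that:
\begin{enumerate}
\item[(a)] $|\Phi(0)|>5/2$;
\item[(b)] $|\Phi|\le1/(2K)$ on the unit circle;
\item[(c)] there is $R$, depending only on $K$, such that $|\Re\Phi|\le1/2$ at all points of $\overline{\bb D}$ whose distance from the poles is at least $R/N$.
\end{enumerate}

Claim (a) holds because $k_j(0)=0$. For the other two, note that a disc of radius $x/N$ contains at most $C(1+x)$ of the points $\zeta_j$. At a point as in (c), with $R\ge1$, the estimate \eqref{kj} therefore gives $\sum_j|a_jk_j|\le C\Gamma/R$. This is at most $1/4$ for large $R$, and (c) follows from $|\Im p|<1/4$.

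For (b), let $|\zeta|=1$. Then $|w|=\Gamma$, so $|1-\sum_jk_j|\le3/\Gamma$. Also, $|\zeta-\zeta_j|\ge1-s\ge1/N$, which gives $|a_j-a(\zeta)|\le2\ell2^\ell|\zeta-\zeta_j|$. Hence
\[
\begin{split}
|\Phi(\zeta)|&\le|p-a|+|a|\,\Big|1-\sum_jk_j\Big|+\sum_j|a_j-a(\zeta)|\,|k_j|\\
&\le\tau+\frac9\Gamma+C\,\Gamma\,\ell2^\ell\,\frac{\log N}N\;.
\end{split}
\]
Since $2^\ell\le N^{1/3}$, this is at most $1/(2K)$ for large $N$. By (a), (b) and the maximum principle, $\Phi$ has at least one pole.

\smallskip
\noindent\emph{Step 3: the matrix.}
Take $\psi$ from Lemma \ref{lem:psi}, and add a constant to it so that $\Omega=\psi(\bb D)$ has its closure in the open first quadrant. Apply Lemma \ref{lem:runge} to $F=\Phi\circ\psi^{-1}$, with accuracy $1/(4K)$. The resulting matrix $Q_0$ has at most $2N\le m$ eigenvalues in $\Omega$, counted with multiplicity. They form the set $\sigma=\{\psi(\zeta_j)\colon a_j\ne0\}$.

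By (b), $|f|<1/K$ on $\partial\Omega$, so $\partial\Omega$ avoids $\Sigma(K\overline{\bb D})$. By (a), the point $z_0=\psi(0)$ satisfies $|f(z_0)|>2$, so $z_0\in\Sigma(\overline{\bb D})$. By \eqref{koebe},
\[
\dist(z_0,\sigma)\ge\frac s{(1+s)^2}\ge\frac15\;.
\]

On the other hand, let $z=\psi(\zeta)\in\Omega\setminus\sigma$ belong to $\Sigma([-1,1])$. Then $f(z)$ is real with $|f(z)|\ge1$, so $|\Re\Phi(\zeta)|>1/2$. By (c), there is a $j$ with $a_j\ne0$ and $|\zeta-\zeta_j|<R/N$. The segment joining $\zeta$ to $\zeta_j$ lies within $(R+\log\Gamma)/N\le2^{-\ell}$ of $\rme^{2\pi\rmi j/N}$. By \eqref{supp} and Lemma \ref{lem:psi},
\[
\dist(z,\sigma)\le\frac RN\,\rme^{-c_T\sqrt\ell}\;.
\]

Proposition \ref{prop:scale} now gives, for large $L$, a pair $(Q_L,\eps_L)$ for which $\Omega$ is $K$-isolating and
\[
\delta>\frac{N}{6R}\,\rme^{c_T\sqrt\ell}\,\delta_\HC\;.
\]
For a suitable $c_K>0$ and all large $m$, the factor on the right exceeds $m\,\rme^{c_K\sqrt{\log m}}$. The isolation and the strict inequality persist under small changes of $Q_L$ in $\mc H$. Since matrices with simple eigenvalues are dense in $\mc H$, the proof is complete.
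\end{proof}

\begin{remark}
\label{rem:real}
The gain in Theorem \ref{teo:4} persists if $\delta$ is computed from real unstructured perturbations only. To see this, take two copies of $Q_0$, and scale both as in Proposition \ref{prop:scale}. The limit equation $tf(z)=1$ becomes $\det(I_2-f(z)G)=0$, where $G$ is the $2\times2$ compression of $\Delta$ to the two copies of $v$. Hermitian matrices $G$ with $\|G\|_F\le1$ have their eigenvalues in $[-1,1]$, as before. Real matrices $G$ with $\|G\|_F\le1$ can have any eigenvalue of modulus at most $1/\sqrt2$. This is enough to reach $z_0$, because $|f(z_0)|>2$. The doubling of the cluster only affects the constants.
\end{remark}

\begin{remark}
\label{rem:K}
The assumption $K>1$ in Theorem \ref{teo:2} is necessary, even for one simple eigenvalue inside a circle. For $0<b<1$, take $F(z)=\rmi b+1/(z-\lambda)$ on the disc $|z-\lambda|<2/(1-b)$, placed in the first quadrant. On its boundary, $|F|\le(1+b)/2<1$. The equation $tF(z)=1$ has the solution $z=\lambda+t/(1-\rmi bt)$. Its distance from $\lambda$ is at most $1$ for $t\in[-1,1]$, and equals $1/(1-b)$ for $t=-\rmi$. By Lemma \ref{lem:runge} and Proposition \ref{prop:scale}, the ratio $\delta/\delta_\HC$ is unbounded over $1$-isolating discs.
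\end{remark}

\section{Conclusions}
\label{sec:5}

To first order, Hamiltonian structure improves the worst-case error in a simple eigenvalue by a factor of at most $2$. For finite perturbations, the improvement in spectral variation is governed by the number of eigenvalues involved. Its largest value is of order $n$ for the whole spectrum. For $m$ eigenvalues in a $K$-isolating domain, with $K>1$ fixed, it is of order $m$ if the domain is convex, and $m\exp(\Theta(\sqrt{\log m}))$ in general. The linear gain already occurs for purely imaginary eigenvalues, so the first-order equivalence of the structured and unstructured analyses does not extend to finite perturbations.

We have determined the orders of growth, but not the best constants. In particular, we do not know whether the constants in the exponents of Theorems \ref{teo:2} and \ref{teo:4} can be made to agree.

\end{document}
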